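# Binary Classifier Calibration: The Optimal Trade-off between MCE and AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing should make a classifier's probabilities reliable without spoiling its ranking. Naeini, Cooper and Hauskrecht showed that histogram binning with $B$ bins and $N$ examples has maximum calibration error (MCE) at most $\sqrt{2B\log(2B/\delta)/N}$ with probability $1-\delta$. They also showed that in large samples it loses $O(1/B)$ of the area under the ROC curve (AUC).

We give a binning method with the same MCE bound whose expected AUC loss is $O(1/B^2)$ for fixed class proportions. The bound holds in finite samples, with no smoothness or monotonicity assumption. We also prove a matching lower bound for all post-processing methods. If the rarer class has probability $\beta$, then for small $\varepsilon$, $\delta$ and $\alpha/\beta^2$, the number of examples needed for MCE $\varepsilon$ and AUC loss $\alpha$ is
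$$\Theta\!\left(\frac{\log(1/(\alpha\delta))}{\varepsilon^2\sqrt{\alpha\beta}}\right).$$

## 1 Introduction

A decision maker who is given a probability needs that particular number to be right. MCE expresses this requirement: it is the largest gap between a predicted probability and the true frequency of positive outcomes under that prediction. A small MCE is easy to obtain by predicting the base rate for everyone, but this discards all discrimination. The real question is how much AUC must be given up to reach a prescribed MCE from $N$ examples.

Parametric methods such as Platt scaling [1] keep the AUC by applying a strictly increasing map. Gupta, Podkopaev and Ramdas [2] showed that injective maps cannot guarantee calibration on all distributions. The scaling-binning method of Kumar, Liang and Ma [3] has an $L_2$ guarantee relative to the best member of a parametric family.

Among non-parametric methods, histogram binning [4] was analysed by Naeini, Cooper and Hauskrecht [5], whose theorems are our starting point. Their AUC argument replaces the estimated bin frequencies by their limits. Even if it is granted at finite $N$, their bounds ask for order $\varepsilon^{-2}\alpha^{-1}\log(1/(\alpha\delta))$ examples. Gupta and Ramdas [6] proved the MCE bound with a better constant, accounting for the use of one sample both to place and to fill the bins. They do not bound the AUC loss.

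Errors of order $1/B^2$ are known under regularity assumptions. Sun, Song and Hero [7] obtain this order for squared-error sharpness when the calibration curve is monotone and Lipschitz. Clémençon and Vayatis [8] obtain it for piecewise linear approximation of a smooth optimal ROC curve.

Isotonic regression preserves the ROC convex hull of the calibration sample (see [9]), and Rossellini et al. [10] bound its expected calibration error (ECE) on every distribution. In the online setting, Hu, Tian and Yang [11] show that ECE $\varepsilon$ with excess squared loss $\varepsilon^2$ takes $\Theta(\varepsilon^{-3})$ rounds. These results do not control MCE, and squared loss can be much smaller than AUC loss. For example, replacing a calibrated score that is uniform on $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$ by the constant $\frac12$ costs $\varepsilon^2/12$ in squared loss and $\varepsilon/3$ in AUC.

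We determine the trade-off between MCE and AUC up to absolute constants, improving the factor $\alpha^{-1}$ above to the optimal $\alpha^{-1/2}$. For a fixed MCE target and fixed class proportions, the optimal AUC loss is of order $(\log N/N)^2$. This is far below the precision $N^{-1/2}$ with which the AUC can be estimated.

Section 2 fixes the notation and the measures. Section 3 states the theorems, Section 4 describes the method, and Section 5 concludes. Appendix A contains the proofs.

## 2 Notations and Assumptions

The base classifier is fixed. It gives an instance a score $y\in[0,1]$, and the instance has a label $z\in\{0,1\}$. The calibration sample consists of $N$ independent copies $(y_i,z_i)$ of $(y,z)$. A *calibration method* uses the sample and internal randomness to choose a map, possibly randomized, from $y$ to a prediction $\hat y\in[0,1]$. We use the following notation.

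- $\beta=\min\{\mathbb P(z=1),\mathbb P(z=0)\}$, assumed positive, and $\kappa=\beta(1-\beta)$.
- $u=F(y-)+\zeta\,(F(y)-F(y-))$, where $F$ is the distribution function of $y$ and $\zeta$ is an independent uniform variable. Then $u$ is uniform on $[0,1]$. Sorting by $u$ is almost surely the same as sorting by $y$ with ties broken by $\zeta$.
- $\theta(u)=\mathbb P(z=1\mid u)$, an arbitrary measurable function with values in $[0,1]$.
- $\eta_i$ is the probability of bin $i$, and $\theta_i$ is the probability that $z=1$ given bin $i$.
- $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Our method only compares tie-broken scores, so it does not need to know $F$. If $y$ has no atoms, the map it returns is a deterministic step function.

### 2.1 Calibration Measures

All measures refer to a fresh instance, with the learned map held fixed:
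$$MCE=\operatorname{ess\,sup}\big|\mathbb P(z=1\mid\hat y)-\hat y\big|,\qquad ECE=\mathbb E\big|\mathbb P(z=1\mid\hat y)-\hat y\big|.$$
By averaging, these dominate the population versions computed over any evaluation bins, including the ten bins of [5]. The exact versions are the meaningful ones for a lower bound. Fixed evaluation bins are fooled by the base rate plus a tiny multiple of $y$, which loses no AUC.

Let primes denote an independent copy. For a score $s$, define
$$AUC(s)=\mathbb P(s>s'\mid z=1,z'=0)+\tfrac12\mathbb P(s=s'\mid z=1,z'=0),$$
and put $AUC\_Loss=AUC(y)-AUC(\hat y)$. Let $R_s=\mathbb P(s'<s\mid s)+\frac12\mathbb P(s'=s\mid s)$ be the mid-rank of $s$. Since $\mathbb E[zz'\operatorname{sgn}(s-s')]=0$,
$$2\kappa\,\big(AUC(s)-\tfrac12\big)=\mathbb E[z\operatorname{sgn}(s-s')]=\mathbb E[z(2R_s-1)].\tag{1}$$
Random tie-breaking does not change the AUC, so $AUC(y)=AUC(u)$ and
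$$\kappa\cdot AUC\_Loss=\mathbb E[\theta(u)(u-R_{\hat y})].\tag{2}$$

## 3 Calibration Theorems

The first two theorems concern *guarded binning*, the method of Section 4. It takes an integer $B\ge1$ and $\delta\in(0,1)$, and we assume $N\ge 2B\log(2B/\delta)$, since otherwise the MCE bound is vacuous. Probabilities and expectations in the statements are over the sample and the method's randomness.

**Theorem 3.1.** *On every distribution, guarded binning uses at most $B$ bins, and with probability at least $1-\delta$,*
$$MCE\le\sqrt{\frac{2B\log(2B/\delta)}{N}}.$$

This is the bound of [5]. The next theorem shows that it now costs quadratically less AUC. It bounds the positive part of the loss, so gains on some samples cannot hide losses on others.

**Theorem 3.2.** *On every distribution, guarded binning satisfies*
$$\mathbb E\big[(AUC\_Loss)_+\big]\le C\min\left\{\frac1{\beta B^2},\ \frac1B\right\}.$$

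The proofs are in Appendices A.1 and A.2. With the choice $B\simeq N^{1/3}$ recommended in [5], the AUC bound improves from order $N^{-1/3}$ to order $N^{-2/3}$. The ECE rate of [5] can also be kept.

**Corollary 3.3.** *If $2\log(2B/\delta)\le B\le N$, one can achieve $ECE\le MCE\le\sqrt{B/N}$ with probability at least $1-\delta$, together with $\mathbb E[(AUC\_Loss)_+]\le C\log^2(2B/\delta)/(\beta B^2)$.*

*Proof.* Run the method with $\lfloor B/(2\log(2B/\delta))\rfloor$ in place of $B$. ∎

**Remark.** Ordinary histogram binning does not satisfy Theorem 3.2. Let $y$ be uniform and $\theta(u)=Bu-\lfloor Bu\rfloor$. By (1), $AUC(y)=\frac12+\frac1{3B}$. As $N\to\infty$, each of the $B$ equal-frequency bins has $\theta_i\to\frac12$, so the loss tends to $1/(3B)$.

The third theorem, proved in Appendix A.3, applies to every calibration method.

**Theorem 3.4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\beta\le\frac12$, $0<\varepsilon\le\frac1{32}$, $0<\delta\le\frac14$ and $0<\alpha\le c_0\beta$. Suppose a method satisfies $\mathbb P(MCE>\varepsilon)\le\delta$ and $\mathbb E[AUC\_Loss]\le\alpha$ whenever $y$ is uniform and $\mathbb P(z=1)=\beta$. Then*
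$$N\ge c_0\,\frac{\log(\beta/(\alpha\delta))}{\varepsilon^2\sqrt{\alpha\beta}}.$$

**Corollary 3.5.** *Let $\beta,\varepsilon,\delta$ be as above and $0<\alpha\le c_0\beta^2$. Let $N^*$ be the least sample size at which some method has $\mathbb P(MCE>\varepsilon)\le\delta$ and $\mathbb E[(AUC\_Loss)_+]\le\alpha$ on all distributions whose rarer class has probability $\beta$. Then, with absolute constants,*
$$N^*=\Theta\!\left(\frac{\log(1/(\alpha\delta))}{\varepsilon^2\sqrt{\alpha\beta}}\right).$$

*Proof.* For the upper bound, take $B=\lceil\sqrt{C/(\alpha\beta)}\rceil$ and $N=\lceil2B\log(2B/\delta)/\varepsilon^2\rceil$ in Theorems 3.1 and 3.2. The lower bound is Theorem 3.4. Since $\alpha\le\beta^2$, both logarithms are of order $\log(1/(\alpha\delta))$. ∎

Taking $\alpha=c_0\beta$ in Theorem 3.4 gives $N\ge c/(\alpha\varepsilon^2)$. So a bound that must hold for arbitrarily rare classes cannot improve on the term $1/B$ by more than a logarithmic factor.

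## 4 Calibration Method

Put
$$\varepsilon=\sqrt{2B\log(2B/\delta)/N}\le1,\qquad r=\varepsilon/10,\qquad m=\lceil600N/B\rceil.$$
If $N<40m$, guarded binning predicts the sample mean of the labels. Otherwise it performs four steps, all on the same sample.

**Step 1: random bins.** Arrange the sorted scores on a circle, with the largest followed by the smallest. There are $N$ spacings between consecutive points. Draw $g_1,g_2,\dots$ independently and uniformly from $\{m,\dots,2m-1\}$, and let $J$ be the first index with $g_1+\dots+g_{2J}>N-5m$.

Start at $y_1$, the first point of the *unsorted* sample, and mark off consecutive arcs of $g_1,\dots,g_{2J}$ spacings. The leftover arc has $g_*\in(m,5m)$ spacings. Arcs $2j-1$ and $2j$ form *block* $j$, and the leftover arc is a block by itself. There are at least eight blocks.

One block contains the spacing from the largest score to the smallest. Cut it there. Merge its low part with the whole following block, and its high part with the whole preceding block. This gives two *end bins*. All other blocks are called *intact*, and each of their arcs is a bin.

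The $K$ bins are intervals whose endpoints have sample ranks $0=k_0<\dots<k_K=N+1$, where ranks $0$ and $N+1$ stand for the ends of the range. Put $N_i=k_i-k_{i-1}$, so that $m\le N_i\le10m$. Let $\hat\theta_i$ be the mean label of the $N_i-1$ points interior to bin $i$. List the bins in increasing order of score.

**Step 2: one comparison per block.** In each intact block with two arcs, choose one interior sample point uniformly from each arc. Put the arc with the smaller label first in the list. If the labels agree, order the two arcs by a fair coin.

**Step 3: safe moves.** While some bin $a$ precedes some bin $b$ with $\hat\theta_a-\hat\theta_b>8r$, do the following. Let $\hat\mu$ be the $N_i$-weighted mean of $\hat\theta_i$ over the bins strictly between them in the list.

- If there are no such bins, or if $\hat\mu\le(\hat\theta_a+\hat\theta_b)/2$, move $a$ to just after $b$.
- Otherwise, move $b$ to just before $a$.

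**Step 4: predictions.** On the $k$-th bin of the final list, predict $(1-r)v_k+rk/K$, where $v_k$ is the largest $\hat\theta_i$ among the first $k$ bins.

The steps have the following roles. Step 1 makes the first-order loss from ties average to zero. That loss still fluctuates, and Step 2 earns an expected gain large enough to absorb the fluctuation. Step 3 sorts the bins just enough for calibration while, with high probability, never decreasing the true AUC.

Random bin positions are a familiar device, used in averaged shifted histograms [12] and in the interval calibration error of [13]. Steps 2 and 3 are related in spirit to BubbleRank [14], which randomly exchanges neighbours in a base ranking and commits to a change only when confident.

## 5 Conclusion

The MCE guarantee of histogram binning is compatible with an AUC loss of order $1/(\beta B^2)$ on every distribution. The resulting sample complexity is optimal in the calibration error, the AUC loss, the confidence level and the class proportion.

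The results concern rates. The constants are large and have not been optimized, and we report no experiments. Theorem 3.2 gives a probability bound through Markov's inequality, and we have not proved an exponential tail. The lower bound is specific to MCE, so the exact trade-off between ECE and AUC is not settled here.

## Appendix A

Suppose first that $N<40m$. Since $m\le601N/B$, the number $B$ is then bounded by an absolute constant, and Theorem 3.2 is trivial. Theorem 3.1 follows from Hoeffding's inequality for the sample mean. In A.1 and A.2 we therefore assume $N\ge40m$. We write
$$M=N-1,\qquad w=m/M\le C/B.$$

We use a standard property of order statistics, applied to binning in [6]. Given the order statistics at prescribed ranks, the points between consecutive ones form independent i.i.d. samples from the corresponding intervals.

### A.1 MCE Bound Proof

We have $K\le(N+1)/m\le B$. Let $\mathcal E$ be the event that every bin satisfies
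$$|\hat\theta_i-\theta_i|\le r\qquad\text{and}\qquad|N\eta_i/N_i-1|\le r.$$

The ranks $k_i$ depend only on the $g_j$ and on the rank of $u_1$. They are therefore independent of the sorted labelled sample, and we condition on them. By Hoeffding's inequality, the first condition fails for bin $i$ with probability at most $2e^{-2(m-1)r^2}$.

The mass $\eta_i$ is distributed as the $N_i$-th smallest of $N$ uniform variables, so $\mathbb P(\eta_i\le x)=\mathbb P(\mathrm{Bin}(N,x)\ge N_i)$. Chernoff bounds at $x=(1\pm r)N_i/N$ show that the second condition fails with probability at most $2e^{-mr^2/4}$. Since $mr^2/4\ge3\log(2B/\delta)$,
$$\mathbb P(\mathcal E^c)\le4Be^{-mr^2/4}\le\frac{\delta^3}{2B^2}.\tag{3}$$

**Lemma A.1.** *Step 3 stops after $O(B^2/\varepsilon)$ moves. On $\mathcal E$, no move decreases the true AUC of the list.*

*Proof.* Consider $\sum_{i\text{ before }j}N_iN_j(\hat\theta_j-\hat\theta_i)$, whose absolute value is at most $(N+1)^2$. In a move, the reversal of $a$ and $b$ increases this sum by at least $16m^2r$. By the choice between the two moves, the other reversed pairs contribute a nonnegative total. This bounds the number of moves.

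By (1), the true AUC of the list is
$$\frac12+\frac1{2\kappa}\sum_{i\text{ before }j}\eta_i\eta_j(\theta_j-\theta_i).$$
On $\mathcal E$ we have $\theta_a>\theta_b$, which settles the case of adjacent bins. Otherwise, let $\eta$ be the total mass of the bins between $a$ and $b$, and let $\mu$ be the $\eta_i$-weighted mean of their $\theta_i$.

Each normalized $\eta_i$-weight is at least $(1-r)/(1+r)\ge1-2r$ times the corresponding normalized $N_i$-weight. The two weight vectors are thus within $2r$ in total variation, and $|\mu-\hat\mu|\le3r$.

If $a$ is moved, then $\hat\theta_a-\hat\mu>4r$, so $\theta_a>\mu$. The AUC changes by
$$\kappa^{-1}\eta_a\big[\eta_b(\theta_a-\theta_b)+\eta(\theta_a-\mu)\big]\ge0.$$
If $b$ is moved, then likewise $\mu>\theta_b$, and the change is $\kappa^{-1}\eta_b[\eta_a(\theta_a-\theta_b)+\eta(\mu-\theta_b)]\ge0$. ∎

Number the bins by their final positions. The stopping rule gives $\hat\theta_k\le v_k\le\hat\theta_k+8r$. The predictions lie in $[0,1]$ and increase strictly along the list, so their level sets are exactly the bins. The $k$-th prediction is within $r$ of $v_k$. On $\mathcal E$ it is therefore within $10r=\varepsilon$ of $\theta_k$. Together with (3), this proves Theorem 3.1. ∎

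### A.2 AUC Bound Proof

Let $L$ be the AUC loss of the list after Step 2. Step 4 preserves the order of the list, so Lemma A.1 and (3) give
$$\mathbb E[(AUC\_Loss)_+]\le\mathbb E[L_+\mathbf 1_{\mathcal E}]+B^{-2}.\tag{4}$$

On $\mathcal E$ every bin has mass at most $11w$. After Step 2, two instances are ordered as they are by $u$ unless they share an intact block or an end bin. Each such set has mass at most $22w$, and hence probability at most $44w$ under the more frequent class. So $L\le44w$ on $\mathcal E$, which proves the bound $C/B$. It remains to prove the bound $C/(\beta B^2)$.

#### Reduction to a Sum over Blocks

View $[0,1)$ as a circle and extend $\theta$ periodically. For $j\le J$, let $p_j,q_j$ be the lengths, on the $u$ scale, of the two arcs of block $j$. Put $\tau_j=\sum_{i\le j}(p_i+q_i)$. Block $j$ starts at $t_j=u_1+\tau_{j-1}$, and the leftover arc has length $p_*=1-\tau_J$.

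The $N$ spacings, read from $u_1$, have the Dirichlet$(1,\dots,1)$ distribution. The spacings, the uniform variable $u_1$ and the sequence $g$ are mutually independent.

Writing $v=p+q$, define
$$A(t,p,q)=\int_t^{t+v}\theta(x)\Big(x-t-\frac v2\Big)dx,\qquad D(t,p,q)=\frac1p\int_t^{t+p}\theta-\frac1q\int_{t+p}^{t+v}\theta.$$

Imagine that the comparison of Step 2 is made in all $J$ blocks. Let $s_j=1$ if it exchanges the arcs of block $j$, and $s_j=-1$ otherwise. Given $g$ and the arcs, the $s_j$ are independent with means $D(t_j,p_j,q_j)$. Without changing their joint law with the arcs, we may take $s_j=s(t_j,p_j,q_j,\xi_j)$. Here the $\xi_j$ are fresh independent uniform variables, and $s=1$ exactly when $\xi\le(1+D)/2$.

After Step 2, the two arcs of an intact block have mid-ranks $t+v/2+sq/2$ and $t+v/2-sp/2$. The block's contribution to (2) is therefore
$$\ell(t,p,q,\xi)=A-\tfrac12\,s\,pq\,D,\qquad|\ell|\le v^2.$$
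Put $\Sigma=\sum_{j\le J}\ell(t_j,p_j,q_j,\xi_j)$.

Each end bin contributes at most its squared mass to (2), and so does the leftover arc if it is intact. On $\mathcal E$, the three blocks that are not intact have total mass at most $22w$. Hence
$$\kappa L\le\Sigma+Cw^2\qquad\text{on }\mathcal E.\tag{5}$$
We will show that $\mathbb E\Sigma_+\le Cw^2$.

#### Fluctuation of Sums over Blocks

We compare with a model, with expectation $\tilde{\mathbb E}$, in which the spacings form an infinite i.i.d. sequence of exponential variables of rate $M$. The laws of $g$ and $\xi$ are unchanged. In this model the blocks are i.i.d. The lengths $p,q$ are independent, and each is distributed as $\mathrm{Gamma}(g_1,1)/M$.

The density of $\mathrm{Gamma}(g_1,1)$ is $\frac1m\sum_{k=m}^{2m-1}e^{-x}x^{k-1}/(k-1)!\le\frac1m$. Consequently both $p/w$ and $v/w$ have density at most $1$. Both also have mean in $[1,4]$ and sixth moment at most $C$.

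**Lemma A.2.** *For $X=p/w$ or $X=v/w$, and every real $x$,*
$$\tilde{\mathbb E}(1-\cos xX)\ge c\min(|x|,1)^2,\qquad|1-\tilde{\mathbb E}e^{\mathrm ixX}|\ge c\min(|x|,1).$$

*Proof.* Let $x\ne0$. Consider the set of $t\in[0,8]$ for which $xt$ is within $\min(|x|,1)/28$ of $2\pi\mathbb Z$. It is covered by at most $8|x|/(2\pi)+2$ intervals of length $\min(|x|,1)/(14|x|)$, so its measure is at most $1/4$.

By Markov's inequality, $X\le8$ with probability at least $1/2$. So with probability at least $1/4$, the distance from $xX$ to $2\pi\mathbb Z$ is at least $\min(|x|,1)/28$. This gives the first inequality.

For $|x|$ below a small absolute constant, $|\tilde{\mathbb E}\sin xX|\ge|x|-Cx^2\ge|x|/2$, which gives the second inequality. For larger $|x|$, the second follows from the first. ∎

**Lemma A.3.** *Let $f(t,p,q,\xi)$ be measurable and $1$-periodic in $t$, with $|f|\le v^2$. Put*
$$\bar f=\frac{\int_0^1\tilde{\mathbb E}f\,dt}{\tilde{\mathbb E}v},\qquad\|f\|^2=\int_0^1\tilde{\mathbb E}f^2\,dt.$$
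*Then, under the true law of the blocks,*
$$\mathbb E\Big(\sum_{j\le J}f(t_j,p_j,q_j,\xi_j)-\bar f\Big)^2\le\frac Cw\|f\|^2.$$

*Proof.* Let $f_k(p,q,\xi)$ be the $k$-th Fourier coefficient of $f$ in $t$, and write $\omega=2\pi k$. Integrate over $u_1$ first. By Parseval's identity, the left side equals
$$\sum_{k\in\mathbb Z}\mathbb E|S_k-\bar f\,\mathbf 1_{k=0}|^2,\qquad S_k=\sum_{j\le J}e^{\mathrm i\omega\tau_{j-1}}f_k(p_j,q_j,\xi_j).$$
It suffices to bound the $k$-th term by $(C/w)\,\tilde{\mathbb E}|f_k|^2$. We split $S_k$ into a martingale part and a telescoping part, in the manner of Gordin [15].

*The telescoping part.* Put $\varphi(x)=\int_0^xe^{\mathrm i\omega t}dt$ and $\sigma=\min(w,1/|\omega|)$, with $\sigma=w$ when $k=0$. For $x\geq 0$,
$$|\varphi(x)|\le\sigma(x/w+2),\qquad\text{and}\qquad|\tilde{\mathbb E}\varphi(v)|\ge c\sigma.$$
The second inequality is Lemma A.2 when $k\neq0$, and is immediate when $k=0$.

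Let $h=\tilde{\mathbb E}f_k/\tilde{\mathbb E}\varphi(v)$, so that $|h|^2\sigma^2\le C\tilde{\mathbb E}|f_k|^2$. In the model, the variables
$$W_j=f_k(p_j,q_j,\xi_j)-h\,\varphi(p_j+q_j)$$
have mean zero and satisfy $\tilde{\mathbb E}|W_j|^2\le C\tilde{\mathbb E}|f_k|^2$.

We have $\sum_{j\le J}e^{\mathrm i\omega\tau_{j-1}}\varphi(p_j+q_j)=\varphi(\tau_J)$ and $\varphi(1)=\mathbf 1_{k=0}$. Also $h=\bar f$ when $k=0$. For the true blocks, therefore,
$$S_k-\bar f\,\mathbf 1_{k=0}=\sum_{j\le J}e^{\mathrm i\omega\tau_{j-1}}W_j-h\int_{1-p_*}^1e^{\mathrm i\omega t}dt.\tag{6}$$
The last term has modulus at most $|h|\sigma(p_*/w+2)$. Since $\mathbb E[p_*^2\mid g]=g_*(g_*+1)/(N(N+1))\le25w^2$, its second moment is at most $C\tilde{\mathbb E}|f_k|^2$.

*The martingale part.* Let $J_1\le J$ be the first index with $g_1+\dots+g_{2J_1}\ge N/2$. Split the sum in (6) into the ranges $j\le J_1$ and $J_1<j\le J$. Given $g$ and $\xi$, the modulus of either part depends on a fixed set of $n\le N/2+4m\le3M/4$ spacings. For the second part, this is seen by factoring out $e^{\mathrm i\omega\tau_{J_1}}$.

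At a point where these $n$ spacings sum to $x\le1$, their true density is $\frac{M!}{(M-n)!}(1-x)^{M-n}$ and their model density is $M^ne^{-Mx}$. By Stirling's bounds, the ratio is
$$\frac{\mathbb P\{\mathrm{Poisson}(M(1-x))=M-n\}}{\mathbb P\{\mathrm{Poisson}(M)=M\}}\le\frac{e\sqrt M}{\sqrt{2\pi(M-n)}}\le3.$$
So the true second moment of each part is at most three times its second moment in the model.

In the model, $\tau_{j-1}$ and the events $\{j\le J_1\}$ and $\{J_1<j\le J\}$ are determined by the first $j-1$ blocks, including their values of $g$. Each part is thus a sum of at most $N/(2m)\le1/w$ orthogonal martingale differences. Its second moment is at most $(C/w)\tilde{\mathbb E}|f_k|^2$, as required. ∎

#### The Gain from Step 2

Define $\Gamma=\frac12\int_0^1\tilde{\mathbb E}[pqD^2]\,dt$. The next lemma says that this gain controls the second moment of a block's contribution, however irregular $\theta$ is.

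**Lemma A.4.** $\|\ell\|^2\le Cw^2\,\Gamma$.

*Proof.* Let $\theta^{(k)}$ be the Fourier coefficients of $\theta$. For $\omega=2\pi k\ne0$, put
$$\lambda_k=\min\Big(w|\omega|,\frac1{w|\omega|}\Big),\qquad Q=\sum_{k\ne0}|\theta^{(k)}|^2\lambda_k^2.$$
As functions of $t$, both $A$ and $D$ have mean zero. Up to factors of modulus one, their $k$-th Fourier coefficients are $\theta^{(k)}a_k$ and $\theta^{(k)}d_k$, where
$$a_k=\int_{-v/2}^{v/2}xe^{\mathrm i\omega x}dx,\qquad d_k=\frac1p\int_{-p}^0e^{\mathrm i\omega x}dx-\frac1q\int_0^qe^{\mathrm i\omega x}dx.$$

Using $|e^{\mathrm i\omega x}-1|\le|\omega x|$ for one bound and integrating for the other, we get
$$\max\big(|a_k|,\tfrac12pq|d_k|\big)\le\min\big(|\omega|v^3,\ 2v/|\omega|\big)\le\lambda_k\big(v^3/w+2wv\big).$$
Parseval's identity and the sixth-moment bound give $\|\ell\|^2\le Cw^4Q$.

In the other direction,
$$|d_k|\ge|\operatorname{Im}d_k|=\frac{1-\cos\omega p}{|\omega|p}+\frac{1-\cos\omega q}{|\omega|q}.$$
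Keep only the first term. Since $p$ and $q$ are i.i.d. in the model, the Cauchy–Schwarz inequality and Lemma A.2 give
$$\tilde{\mathbb E}[pq|d_k|^2]\ge\frac{\tilde{\mathbb E}p}{\omega^2}\,\tilde{\mathbb E}\frac{(1-\cos\omega p)^2}{p}\ge\frac{\big(\tilde{\mathbb E}(1-\cos\omega p)\big)^2}{\omega^2}\ge cw^2\lambda_k^2.$$
By Parseval's identity again, $\Gamma\ge cw^2Q$. ∎

We can now finish the proof. Since $\int_0^1A\,dt=0$ and $s$ has mean $D$ over $\xi$, we have $\bar\ell=-\gamma$, where $\gamma=\Gamma/\tilde{\mathbb E}v\ge\Gamma/(4w)$. Lemmas A.3 and A.4 give
$$\mathbb E(\Sigma+\gamma)^2\le Cw\Gamma\le Cw^2\gamma.$$
If $\gamma=0$, then $\Sigma=0$ almost surely. Otherwise, the inequality $x_+\le(x+\gamma)^2/(4\gamma)$ gives $\mathbb E\Sigma_+\le Cw^2$. Combining this with (4), (5) and $\kappa\ge\beta/2$ proves Theorem 3.2. ∎

### A.3 Lower Bound Proof

#### The Distributions

Let $y=u$ be uniform. Put $H=\lfloor2^{-8}\sqrt{\beta/\alpha}\rfloor$ and $h=\beta/H$. By taking $c_0$ small, we may assume that $H$ exceeds any given absolute constant.

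Divide $[1-2\beta,1]$ into $2H$ cells $I_1,I_1',\dots,I_H,I_H'$ of length $h$. Let $\theta^\emptyset$ be zero on $[0,1-2\beta)$ and rise linearly from $\frac14$ to $\frac34$ on $[1-2\beta,1]$. For $S\subseteq\{1,\dots,H\}$, put
$$\theta^S=\theta^\emptyset+4\varepsilon\sum_{k\in S}(\mathbf 1_{I_k}-\mathbf 1_{I_k'}).$$
Every $\theta^S$ has integral $\beta$ and takes values in $[\frac18,\frac78]$ on the cells. Write $\mathbb P_S$ for the law of the sample and the method's randomness under $\theta^S$.

For a fixed map, the joint law of $(u,\hat y)$ does not depend on $S$. Say that the map *resolves* a cell $I$ if $\mathbb P(u\in I\mid\hat y)>\frac34$ with positive probability. Let $T$ be the set of $k$ for which the learned map resolves $I_k$ or $I_k'$. Let $G$ be the event that the learned map has $MCE\le\varepsilon$ when evaluated under $\theta^\emptyset$.

If $T\cap S\ne\emptyset$, then with positive probability
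$$\big|\mathbb E[\theta^S(u)-\theta^\emptyset(u)\mid\hat y]\big|>4\varepsilon\big(\tfrac34-\tfrac14\big)=2\varepsilon.$$
The map then cannot have $MCE\le\varepsilon$ under both $\theta^\emptyset$ and $\theta^S$. Hence, for every $S$,
$$\mathbb P_S(G,\ T\cap S\ne\emptyset)\le\delta.\tag{7}$$

#### Small AUC Loss Forces Resolution

Fix a map and evaluate it under $\theta=\theta^\emptyset$. Let $R^*$ be obtained from $\hat y$ as $u$ was obtained from $y$, with fresh tie-breaking. Then $R^*$ is uniform. Given $\hat y$, it is independent of $u$ and has mean $R_{\hat y}$. Since $u$ and $R^*$ have the same law, $\mathbb E\int_u^{R^*}\theta=0$, and (2) becomes
$$\kappa\cdot AUC\_Loss=\mathbb E\int_u^{R^*}\big(\theta(x)-\theta(u)\big)\,dx.$$
The integral is always nonnegative, because $\theta$ is nondecreasing.

If a cell $I$ is not resolved, then $\mathbb P(u\in I,R^*\in I)\le\frac34\mathbb P(R^*\in I)=\frac34h$. So with probability at least $h/8$, we have $R^*\notin I$ while $u$ lies in $I$ at distance at least $h/16$ from its ends. The slope of $\theta$ on $I$ is $1/(4\beta)$, so on this event the integral is at least $h^2/(2^{11}\beta)$.

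At least $2(H-|T|)$ cells are unresolved, and $\kappa\le\beta$. Therefore
$$AUC\_Loss\ge\frac{\beta}{2^{13}H^2}\Big(1-\frac{|T|}H\Big).$$
By the hypothesis on the method and the choice of $H$,
$$\mathbb E_\emptyset\big[1-|T|/H\big]\le\tfrac18.\tag{8}$$

#### Resolution Requires Data

Let $\Lambda_S=d\mathbb P_S/d\mathbb P_\emptyset$ and $\Lambda_k=\Lambda_{\{k\}}$. The perturbations have disjoint supports, so $\Lambda_S=\prod_{k\in S}\Lambda_k$.

For one observation, the $\chi^2$ divergence between the laws given by $\theta^{\{k\}}$ and $\theta^\emptyset$, in either direction, is at most $2h(4\varepsilon)^2\cdot\frac{64}7\le300h\varepsilon^2$. If $\chi_k$ is the divergence with $\theta^\emptyset$ as reference, direct calculation gives $\mathbb E_\emptyset[\Lambda_S\Lambda_{S'}]=(1+\sum_{k\in S\cap S'}\chi_k)^N$. With $V=\exp(300Nh\varepsilon^2)$, we obtain
$$\mathbb E_\emptyset[\Lambda_S\Lambda_{S'}]\le V^{|S\cap S'|},\qquad\mathbb E_\emptyset[\Lambda_k^{-1}]\le V.\tag{9}$$

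*First claim: $V\ge1/(3\delta)$.* By (8), some $k$ has $\mathbb P_\emptyset(k\in T)\ge\frac78$, and hence $\mathbb P_\emptyset(G,\,k\in T)\ge\frac58$. The Cauchy–Schwarz inequality, (7) and (9) give
$$(5/8)^2\le\mathbb P_{\{k\}}(G,\,k\in T)\;\mathbb E_\emptyset[\Lambda_k^{-1}]\le\delta V.$$

*Second claim: $V>H^{1/6}$.* Perturbing a single pair of cells would not show this, because the method can leave a few suspicious cells unresolved. We use a sparse mixture and the second-moment method of minimax testing [16].

Suppose $V\le H^{1/6}$. Let $S$ contain each index independently with probability $\rho=H^{-2/3}$, and put
$$\bar\Lambda=\prod_{k=1}^H(1-\rho+\rho\Lambda_k),$$
the average of $\Lambda_S$ over $S$. Then $\mathbb E_\emptyset\bar\Lambda=1$, and (9) gives $\mathbb E_\emptyset\bar\Lambda^2\le(1+\rho^2V)^H\le\exp(H^{-1/6})$. Consider four events under $\mathbb P_\emptyset$.

- $G$ holds. This fails with probability at most $1/4$.
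- $|T|\ge H/2$. By (8), this fails with probability at most $1/4$.
- At most $H/4$ indices have $\Lambda_k<1/(32V)$. By (9), each index has this property with probability at most $1/32$, so the event fails with probability at most $1/8$.
- $\bar\Lambda\ge0.9$. By Chebyshev's inequality, this fails with probability at most $1/24$ for large $H$.

All four hold with probability at least $1/3$. When they do, $T$ contains at least $H/4$ indices with $\Lambda_k\ge1/(32V)$. For large $H$ it follows that
$$\Pi:=\prod_{k\in T}\frac{1-\rho}{1-\rho+\rho\Lambda_k}\le\frac1{1+\rho\sum_{k\in T}\Lambda_k}\le\frac1{1+H^{1/6}/128}\le0.1.$$

The average over $S$ of $\Lambda_S\mathbf 1\{T\cap S=\emptyset\}$ equals $\bar\Lambda\,\Pi$. Averaging (7) over $S$ therefore gives
$$\delta\ge\mathbb E_\emptyset\big[\mathbf 1_G\,\bar\Lambda\,(1-\Pi)\big]\ge\tfrac13\cdot0.9\cdot0.9>\tfrac14.$$
This contradiction proves the second claim.

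The two claims give $V^7\ge H/(3\delta)$, that is,
$$N\ge\frac{H\log(H/(3\delta))}{2100\,\beta\,\varepsilon^2}.$$
When $\beta/\alpha$ is large enough, $H\ge2^{-9}\sqrt{\beta/\alpha}$ and $\log(H/(3\delta))\ge\frac14\log(\beta/(\alpha\delta))$. This proves Theorem 3.4. ∎
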